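# Information lost by posteriors conditional on summary statistics in high-dimensional regression: optimality of the maximum likelihood estimate and implications in ABC

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a posterior distribution can be retained by summary statistics when the number $q$ of parameters grows with the sample size $n$. The setting is regression with a smooth log-concave likelihood, Gaussian covariates and a Gaussian prior, with $1\ll q\ll n$ up to logarithmic factors. Conditioning on the finely rounded maximum likelihood estimate costs $(\gamma^2/4+o(1))\,q^2/n$ in expected Kullback–Leibler divergence, where $\gamma=0$ only for natural exponential families. No summary stored on $o(\min(n,q^2))$ bits improves this constant. When $q^2\gg n$, the optimal trade-off between size and loss is a Shannon distortion–rate function.

*Keywords:* Approximate Bayesian computation, Approximate sufficiency, Rate–distortion theory, Statistical curvature.

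*2020 MSC:* 62F15, 62B05, 62B10, 62J12

## 1. Introduction

Approximate Bayesian computation (ABC) sees the data only through summary statistics. Its best possible output is therefore the posterior conditional on these statistics, an object studied by Doksum and Lo (1990) and Clarke and Ghosh (1995). Point estimates are a common choice of summary (Fearnhead and Prangle, 2012). Soubeyrand and Haon-Lasportes (2015) supported this choice with Bernstein–von Mises (BvM) theorems for posteriors conditional on the maximum likelihood estimate (MLE) or on a maximum pseudo-likelihood estimate (MPLE). They noted that such posteriors generally differ from the full posterior, and advised adding supplementary statistics to approach sufficiency.

Two questions follow. How much is lost by keeping only a point estimate? How much of it can other statistics recover? For fixed $q$, the MLE loses nothing at first order, and the behavior of ABC is described by Frazier et al. (2018) and Li and Fearnhead (2018). Hayashi and Tan (2018) showed that about $(q/2)\log n$ nats are then enough for approximate sufficiency. At second order, the MLE minimizes the loss of Fisher information among regular estimators (Fisher, 1925; Rao, 1961; Efron, 1975), and the observed information recovers the leading part of that loss (Efron and Hinkley, 1978). For growing $q$, BvM theorems for the full posterior (Panov and Spokoiny, 2015) now reach $q^2\ll n$ in several models (Katsevich, 2023). They give no lower bound on what a summary loses, because a summary can be sufficient for a non-normal posterior.

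We answer both questions for regression models with a smooth log-concave likelihood, Gaussian covariates and a Gaussian prior, when $(\log n)^{20}\le q\le n/(\log n)^{20}$. The loss is the Kullback–Leibler divergence from the full posterior, averaged over the prior predictive distribution. The constant $\gamma$ is explicit and depends on the model.

1. The MLE, rounded to $O(q\log n)$ bits, loses $(\gamma^2/4+o(1))\,q^2/n$. Every summary with $o(\min(n,q^2))$ bits loses at least as much, and this budget is sharp (Theorem 1). The competing summaries need not be smooth, asymptotically normal or $q$-dimensional. They may consist of an MPLE and any supplementary statistics.
2. The posterior can be recovered from $o(n)$ bits if and only if $q^2/n\to0$ or the response follows a natural exponential family (Theorem 2). This is a high-dimensional counterpart of the Pitman–Koopman–Darmois theorem.
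3. When $q^2/n\to\infty$, the least loss achievable with a given number of bits per observation is a distortion–rate function (Theorem 3). In particular, probit responses then admit no first-order compression that preserves the posterior (Corollary 1).

The proofs reduce the choice of a summary to the quantization of the observed information matrix. They do not require the posterior to be close to a normal distribution in total variation, which allows us to go beyond $q=\sqrt n$.

## 2. Main notations

The data are $\mathcal D=(X,Y)$. The rows $x_1,\dots,x_n$ of $X$ are independent $\mathcal N(0,\mathrm{Id}_q)$ vectors. The parameter $\theta$ is independent of $X$, with prior $\pi=\mathcal N(0,\tau^2q^{-1}\mathrm{Id}_q)$. Given $(X,\theta)$, the responses $Y_i$ are independent with densities $f(\cdot\mid\eta_i)$, where $\eta_i=x_i^\top\theta$, with respect to a $\sigma$-finite measure on $\mathbb R$. Both $f$ and $\tau>0$ are fixed. Let $\ell=\log f$, with primes denoting derivatives in $\eta$. We assume throughout:

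**(A1)** $f>0$, $\ell$ is $C^4$ in $\eta$, $\ell''<0$, and $|\ell''|,|\ell'''|,|\ell''''|\le K$.

**(A2)** $(\log n)^{20}\le q\le n/(\log n)^{20}$.

Put $I(\eta)=-E_\eta\ell''(Y,\eta)$ and $\xi(y,\eta)=\ell''(y,\eta)+I(\eta)$, so that $|\xi|\le K$. For $\eta_0\sim\mathcal N(0,\tau^2)$ and $Y_0\sim f(\cdot\mid\eta_0)$, define
$$\bar I=E\,I(\eta_0),\qquad \bar v=E\,\xi(Y_0,\eta_0)^2,\qquad \gamma^2=\bar v/\bar I^2 .$$
Thus $\gamma=0$ exactly when $\ell''$ does not depend on $y$ (up to a null set), that is, when $f$ is a natural exponential family in $\eta$.

By (A1), $s\ell'-Ks^2/2\le\ell(y,\eta+s)-\ell(y,\eta)\le s\ell'$. The left inequality gives $E_\eta e^{s\ell'}\le e^{Ks^2/2}$, so the score is centered and sub-Gaussian. The right inequality then justifies differentiation under the integral sign. Hence $I$ and $\xi$ have two bounded derivatives in $\eta$.

The covariates are known, and **all posteriors are conditional on $X$**. A summary $S$ is a measurable function of $\mathcal D$. We write $p_{\mathcal D}$ for the full posterior and $p_S$ for the posterior given $(S,X)$. With $\mathcal I$ denoting mutual information, the *loss* of $S$ is
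$$\mathcal L(S)=E\,\mathrm{KL}(p_{\mathcal D}\,\|\,p_S)=\mathcal I(\theta;Y\mid S,X).$$
Criteria of this type are used to select summaries by Nunes and Balding (2010) and Barnes et al. (2012). If $(S',X)$ determines $S$, then
$$\mathcal L(S)-\mathcal L(S')=\mathcal I(\theta;S'\mid S,X)\ge0.\tag{1}$$
The *size* $H(S)$ of a discrete summary is its Shannon entropy given $X$, in nats. A vector of $k$ statistics stored on $b$ bits each has size at most $kb\log2$.

Let $T$ be the MLE $\hat\theta_{ML}$ rounded down to the grid $n^{-5}\mathbb Z^q$. If the MLE does not exist or is not unique, both are given a conventional value $\partial$. We also set $T=\partial$ if the rounded vector has norm above $3\tau$. Then $T$ takes at most $e^{Cq\log n}$ values.

We use the abbreviations
$$h=q/n,\qquad \lambda=q^2/n,\qquad N=\min(n,q^2),\qquad a=\sqrt h\,(\log n)^2.$$
By (A2), $q\log n=o(N)$ and $a^3q\log n=o(\lambda)$. Constants $c,C>0$ depend only on $f$ and $\tau$, and error terms are uniform over summaries. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event has *overwhelming probability* if its complement has negligible probability. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We use standard information inequalities (Cover and Thomas, 2006) and standard concentration and net bounds (Vershynin, 2018).

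Finally, the Hessian of $-\log p_{\mathcal D}$ is at most $(q/\tau^2+K\|X\|^2)\mathrm{Id}$. This bounds the posterior density and gives
$$\mathrm{KL}(p_{\mathcal D}\,\|\,\pi)\le\frac q2\log\Big(1+\frac{K\tau^2\|X\|^2}q\Big)+\frac q{2\tau^2}E(|\theta|^2\mid\mathcal D).\tag{2}$$
By the Cauchy–Schwarz inequality, the integral of (2) over an event of negligible probability is negligible.

## 3. Posterior conditional on the MLE

We first split the posterior into a factor determined by $T$ and a factor containing the remaining information. For a grid point $t$, put $t_i=x_i^\top t$, $z_i=x_i/\sqrt n$, $Z=X/\sqrt n$ and $u=\sqrt n(\theta-t)$. Fix a smooth function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. With $\ell_i=\ell(Y_i,\cdot)$, let
$$r_i(s)=\chi(s/a)\big\{\ell_i(t_i+s)-\ell_i(t_i)-\ell_i'(t_i)s-\tfrac12\ell_i''(t_i)s^2\big\}.$$
Let $\bar r_i(s)$ be the expectation of $r_i(s)$ when $Y_i\sim f(\cdot\mid t_i)$. Both functions have first derivative $O(a^2)$ and second derivative $O(a)$, uniformly on $\mathbb R$. Define
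$$V(u)=\frac q{2\tau^2}\Big|t+\frac u{\sqrt n}\Big|^2+\sum_i\Big\{\tfrac12I(t_i)(z_i^\top u)^2-\bar r_i(z_i^\top u)\Big\},$$
$$M=\sum_i\xi(Y_i,t_i)z_iz_i^\top,\qquad R(u)=\sum_i\big\{\ell_i'(t_i)z_i^\top u+(r_i-\bar r_i)(z_i^\top u)\big\},$$
and $W_{\mathcal D}(u)=\frac12u^\top Mu+R(u)$.

The function $V$ depends only on $(X,t)$. The matrix $M$ is the expected minus the observed information, per observation. On the polytope $\mathcal P=\{u:\max_i|z_i^\top u|\le a\}$, the posterior density of $u$ is exactly proportional to $e^{-V+W_{\mathcal D}}$. From now on posteriors are expressed in the coordinate $u$ with $t=T$, which does not change divergences. Let $J=E\{I(x^\top t)xx^\top\}$, the expectation being over $x\sim\mathcal N(0,\mathrm{Id}_q)$ only.

**Lemma 1** (Regular data sets). *There is a set $\mathcal G$ of data sets, of overwhelming probability, on which $T\ne\partial$ and the following hold uniformly with $t=T$.*

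*(a) $\|Z\|\le2$, $\max_i|z_i|^2\le2h$ and $\big||t|-\tau\big|\le(\log n)^{-8}$.*

*(b) The posterior probability that $|u|>C\sqrt q$ or $u\notin\frac12\mathcal P$ is negligible.*

*(c) $\|M\|\le a$ and $\|\sum_iI(t_i)z_iz_i^\top-J\|\le a$.*

*(d) $|\nabla R(0)|\le n^{-3}$, and $|\nabla R(u)|\le Ca^2\sqrt{q\log n}$ for $|u|\le n$.*

The proof is in Appendix A. We set $M=0$ outside $\mathcal G$.

Fix a value of $(X,T)$ that occurs in $\mathcal G$. Let $\mathcal W$ contain the functions $W_{\mathcal D}$ of all data sets in $\mathcal G$ with this value, and the functions $\frac12u^\top Au$ with $A$ symmetric and $\|A\|\le a$. The *matrix* of such a function is $M$ or $A$, respectively. Let $\mu_W$ be the density on $\mathbb R^q$ proportional to $e^{-V+W}$, and put $\tilde p_{\mathcal D}=\mu_{W_{\mathcal D}}$.

**Lemma 2** (Divergences between posteriors with the same rounded MLE). *Let $W_0,W_1,W_2\in\mathcal W$ have matrices $A_0,A_1,A_2$ and densities $\mu_0,\mu_1,\mu_2$. Uniformly in these choices,*
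$$\mathrm{KL}(\mu_1\,\|\,\mu_0)=\frac{\|A_1-A_0\|_F^2}{4\bar I^2}+o(\lambda),\tag{3}$$
$$\log\int\frac{\mu_1\mu_2}{\mu_0}=\frac{\langle A_1-A_0,A_2-A_0\rangle_F}{2\bar I^2}+o(\lambda),\tag{4}$$
$$\log\int\sqrt{\mu_1\mu_2}=-\frac{\|A_1-A_2\|_F^2}{16\bar I^2}+o(\lambda).\tag{5}$$
*For $\mathcal D\in\mathcal G$, the density $\tilde p_{\mathcal D}$ has mean of norm at most $Ca\sqrt q$, covariance at most $C\,\mathrm{Id}$, and negligible total variation distance to $p_{\mathcal D}$.*

These are the leading-order formulas for centered normal distributions with nearby precision matrices. They hold here because the dominant non-normal terms are shared by all the densities being compared.

*Proof.* Call *admissible* any linear combination of three elements of $\mathcal W$ with coefficients in $[-1,1]$, its matrix being the same combination of matrices. Let $W$ be admissible and put $U=V-W$. Moments in this proof are taken under $\mu_W$.

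The eigenvalues of $J$ are $E\,I(|t|g)$, with multiplicity $q-1$, and $E\{I(|t|g)g^2\}$, where $g\sim\mathcal N(0,1)$. They lie in $[c,K]$. By Lemma 1, $\|\nabla^2U-J\|\le Ca$ everywhere and $|\nabla U(0)|\le Ca\sqrt q$. Since $\nabla^2U\ge c\,\mathrm{Id}$, the inequality of Brascamp and Lieb (1976) gives
$$\operatorname{Var}\varphi\le C\,E|\nabla\varphi|^2\tag{6}$$
for smooth $\varphi$. In particular, the covariance matrix is at most $C\,\mathrm{Id}$.

Write $J^{-1}\nabla U(u)=u+e(u)$. Then $\|\nabla e\|\le Ca$ and $|e(u)|\le Ca(\sqrt q+|u|)$. The identities $E(u^\top\nabla U)=q$ and $E\nabla U=0$ yield $E|u|^2\le Cq$ and $|Eu|\le Ca\sqrt q$. By (6), $|u|$ concentrates exponentially, so $\{|u|>n\}$ contributes negligibly to its moments.

Consider two admissible functions $F_j=\frac12u^\top B_ju+R_j$, $j=1,2$, with matrices $B_j$. Inequality (6), Lemma 1(d) and $\|\nabla^2R_j\|\le Ca$ give
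$$\operatorname{Var}(u^\top B_ju)\le Ca^2q,\qquad \operatorname{Var}R_j\le Ca^4q\log n,\qquad \operatorname{Var}(u^\top B_1e(u))\le Ca^4q.$$
The vector field $J^{-1}B_1u$ has constant divergence. Integration by parts therefore gives
$$\operatorname{Cov}\big(u^\top B_1u+u^\top B_1e(u),\ \tfrac12u^\top B_2u\big)=E(u^\top B_1J^{-1}B_2u).$$
For any matrix $B$, another integration by parts gives
$$E(u^\top Bu)=\operatorname{tr}(BJ^{-1})-E(u^\top Be(u))=\operatorname{tr}(BJ^{-1})+O(aq\|B\|).$$
Combining these facts,
$$\operatorname{Cov}(F_1,F_2)=\tfrac12\operatorname{tr}(B_1J^{-1}B_2J^{-1})+O(a^3q\log n).$$
The matrix $J^{-1}-\bar I^{-1}\mathrm{Id}$ is the sum of a bounded rank-one matrix and a matrix of norm $O((\log n)^{-8})$. Replacing $J$ by $\bar I\,\mathrm{Id}$ thus costs $O(a^2+a^2q(\log n)^{-8})=o(\lambda)$. Hence
$$\operatorname{Cov}(F_1,F_2)=\frac{\langle B_1,B_2\rangle_F}{2\bar I^2}+o(\lambda).\tag{7}$$

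Let $\Psi(W)=\log\int e^{-V+W}$. Its second derivatives are the covariances (7). The left sides of (3), (4) and (5) are, respectively,
$$\int_0^1s\operatorname{Var}_{\mu_{W_0+s(W_1-W_0)}}(W_1-W_0)\,ds,$$
$$\Psi(W_1+W_2-W_0)-\Psi(W_1)-\Psi(W_2)+\Psi(W_0),\qquad \Psi\Big(\frac{W_1+W_2}2\Big)-\frac{\Psi(W_1)+\Psi(W_2)}2.$$
Integrating (7) proves the three formulas.

It remains to compare $\tilde p_{\mathcal D}$ with $p_{\mathcal D}$. They have the same conditional law on $\mathcal P$. The function $\omega(s)=\log\tilde p_{\mathcal D}(s\mathcal P)$ is concave, because $\tilde p_{\mathcal D}$ is log-concave and $\mathcal P$ is convex (Prékopa, 1973). By Lemma 1(b), $\omega(1)-\omega(1/2)$ is negligible. By concavity, so is $\omega(n)-\omega(1)$. Since $n\mathcal P$ contains $\{|u|\le n\}$, $\omega(n)$ is negligible too. Both densities therefore give negligible mass to the complement of $\mathcal P$. □

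Next we replace $M$ by its value at the true parameter. Put $\xi_i^*=\xi(Y_i,\eta_i)$ and $M^*=\sum_i\xi_i^*z_iz_i^\top$. Given $(X,\theta)$, the $\xi_i^*$ are independent and centered. Let $G_{ij}=(z_i^\top z_j)^2$, so that $\|\sum_iw_iz_iz_i^\top\|_F^2=w^\top Gw$ for $w\in\mathbb R^n$. Gaussian moments give
$$E\|G\|_F^2\le C(nh^4+h^2)\le C\lambda^2/N,\qquad E\|G-h^2\mathrm{Id}\|_F^2\le Cnh^4\Big(\frac1q+\frac n{q^2}\Big).\tag{8}$$

**Lemma 3** (Fluctuations of the observed information). *We have $E\|M-M^*\|_F^2=o(\lambda)$, and $\|M\|_F^2/\lambda\to\bar v$ in $L^1$.*

*Proof.* Both $\|M\|_F$ and $\|M^*\|_F$ are at most $K\sum_i|z_i|^2$. At negligible cost, we may therefore restrict to $\mathcal D\in\mathcal G$ and $u\in\mathcal P$, and integrate $u$ against $\tilde p_{\mathcal D}$.

On $\mathcal G$, the row sums of $G$ are at most $8h$, so $\|G\|\le8h$. Taylor's formula gives $\xi_i^*-\xi(Y_i,t_i)=(Bu)_i+O(a^2)$, where $B=\operatorname{diag}(\xi'(Y_i,t_i))Z$. The matrix $B$ is a function of $\mathcal D$, with $\|B\|\le C$ and rank at most $q$. By the moment bounds of Lemma 2, the conditional expectation of $\|M-M^*\|_F^2$ is at most
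$$C\operatorname{tr}(B^\top GB)+Cha^2q+Chna^4\le C\sqrt q\,\|G\|_F+o(\lambda).$$
By (8), its mean is $O(\lambda\sqrt{q/N})+o(\lambda)=o(\lambda)$.

In $\|M^*\|_F^2=\xi^{*\top}G\xi^*$, the off-diagonal part has second moment at most $CE\|G\|_F^2=o(\lambda^2)$. The diagonal part equals $\lambda\,n^{-1}\sum_i(|x_i|^2/q)^2\xi_i^{*2}$. Given $\theta$, these summands are i.i.d. with bounded second moment, and their mean tends to $\bar v$ as $|\theta|\to\tau$. The second claim follows. □

Define the quantization error of a summary by
$$\mathcal E(S)=\frac1{4\bar I^2}\,E\big\|M-E(M\mid S,X)\big\|_F^2 .$$
By Lemma 3, replacing $M$ by $M^*$ changes $\mathcal E(S)$ by $o(\lambda)$.

**Lemma 4** (Upper bound on the loss). *If $S$ is discrete and determines $T$, then $\mathcal L(S)\le\mathcal E(S)+o(\lambda)$. In particular, $\mathcal L(T)\le(\gamma^2/4+o(1))\lambda$.*

No approximation of the sampling density of the MLE is needed for this result.

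*Proof.* Fix $X$. Call *regular cell* a set $\mathcal C$ of response vectors that has positive probability, lies in $\mathcal G$, and on which $T$ is constant. Write $E_{\mathcal C}$ for conditional expectation on it. Put $p_{\mathcal C}=E_{\mathcal C}p_{\mathcal D}$, $\tilde p_{\mathcal C}=E_{\mathcal C}\tilde p_{\mathcal D}$ and $\bar M=E_{\mathcal C}M$. With $\operatorname{Ent}$ denoting differential entropy, the loss on the cell is
$$E_{\mathcal C}\mathrm{KL}(p_{\mathcal D}\,\|\,p_{\mathcal C})=\operatorname{Ent}(p_{\mathcal C})-E_{\mathcal C}\operatorname{Ent}(p_{\mathcal D}).$$

We claim that replacing $p$ by $\tilde p$ changes this quantity negligibly. All the densities involved are bounded by $C^q$, by the upper bounds on the Hessians. Their second moments are at most $Cn$. For $p_{\mathcal D}$, this follows from Lemma 1(b) and the Brascamp–Lieb inequality, using the curvature of the prior alone.

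Two such densities at total variation distance $\delta$ can be written $(1-\delta)p_0+\delta p_j$, $j=1,2$. Each $p_j$ is bounded by $C^q/\delta$ and has second moment at most $Cn/\delta$, so $|\operatorname{Ent}(p_j)|\le Cq\log(n/\delta)$. The entropy of each mixture exceeds the weighted entropies of its components by an amount between $0$ and the binary entropy of $\delta$. The two entropies thus differ by at most $C\delta q\log(n/\delta)$, and Lemma 2 proves the claim.

Take $W_0=\frac12u^\top\bar Mu$. We have
$$E_{\mathcal C}\mathrm{KL}(\tilde p_{\mathcal D}\,\|\,\tilde p_{\mathcal C})=E_{\mathcal C}\mathrm{KL}(\tilde p_{\mathcal D}\,\|\,\mu_0)-\mathrm{KL}(\tilde p_{\mathcal C}\,\|\,\mu_0).$$
Therefore (3) gives, uniformly over regular cells,
$$E_{\mathcal C}\mathrm{KL}(p_{\mathcal D}\,\|\,p_{\mathcal C})=\frac{E_{\mathcal C}\|M-\bar M\|_F^2}{4\bar I^2}-\mathrm{KL}(\tilde p_{\mathcal C}\,\|\,\mu_0)+o(\lambda).\tag{9}$$

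Now let $S'=(S,\mathbf 1_{\mathcal G})$. By (1), $\mathcal L(S)-\mathcal L(S')\le H(\mathbf 1_{\mathcal G})$, which is negligible. On cells outside $\mathcal G$, replacing $p_{S'}$ by $\pi$ can only increase the average divergence, so their contribution is negligible by (2). On the other cells we use (9) and drop the subtracted divergence. This gives $\mathcal L(S)\le\mathcal E(S')+o(\lambda)\le\mathcal E(S)+o(\lambda)$. The bound for $T$ follows from Lemma 3. □

## 4. Posterior conditional on arbitrary summary statistics

A lower bound requires control of the divergence subtracted in (9). Nothing is known about the cells of an arbitrary summary, so we first split them into cells on which $M$ is concentrated. The next lemma is an elementary result in the spirit of the measure decompositions of Austin (2018) and Eldan (2018).

**Lemma 5** (Splitting into concentrated cells). *Let $\zeta$ be a random vector in a Euclidean space, with $|\zeta|\le\rho$. Let $\beta>0$ and $\delta\in(0,1)$. The range of $\zeta$ can be partitioned into a set of probability at most $\delta$ and at most $e^{\rho^2/\beta}/\delta$ sets $\mathcal A$ such that*
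$$\log E\big(e^{\langle w,\,\zeta-E(\zeta\mid\mathcal A)\rangle}\mid\mathcal A\big)\le C\beta|w|^2\quad\text{for all }w,\tag{10}$$
*where $C$ is a universal constant.*

*Proof.* Round $\zeta$ to a finite subset of the ball, with error at most $\sqrt\beta$. By Hoeffding's lemma and the Cauchy–Schwarz inequality, this error only affects the constant in (10). We may thus assume that $\zeta$ takes finitely many values.

Write $m_{\mathcal A}=E(\zeta\mid\mathcal A)$. Among the subsets of a given set $\mathcal A_0$, choose $\mathcal A$ to maximize $|m_{\mathcal A}|^2+\beta\log P(\mathcal A)$. Comparison with $\mathcal A_0$ gives $P(\mathcal A)\ge e^{-\rho^2/\beta}P(\mathcal A_0)$.

Let $\mathcal A'\subset\mathcal A$ have conditional probability $p\in(0,1)$, and put $v=m_{\mathcal A'}-m_{\mathcal A}$. The mean on $\mathcal A\setminus\mathcal A'$ is $m_{\mathcal A}-pv/(1-p)$. Comparison with $\mathcal A'$ and with $\mathcal A\setminus\mathcal A'$ gives
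$$|v|^2+2\langle v,m_{\mathcal A}\rangle\le\beta\log\frac1p,\qquad -2\langle v,m_{\mathcal A}\rangle\le\beta\,\frac{1-p}p\log\frac1{1-p}\le\beta.$$
Hence $|v|^2\le\beta\log(e/p)$. Taking for $\mathcal A'$ the intersection of $\mathcal A$ with a half-space yields
$$P(\langle w,\zeta-m_{\mathcal A}\rangle\ge s\mid\mathcal A)\le e^{1-s^2/\beta}$$
for unit vectors $w$ and $s>0$. For a centered variable, this tail bound implies (10).

Remove $\mathcal A$ and repeat while the remaining mass exceeds $\delta$. Each removed set has mass at least $\delta e^{-\rho^2/\beta}$, which bounds their number. □

**Lemma 6** (Lower bound on the loss). *Every discrete summary $S$ has a refinement $S^+$ such that $H(S^+)\le H(S)+Cq\log n$ and $\mathcal L(S)\ge\mathcal E(S^+)-o(\lambda)$.*

Lemmas 4 and 6 show that summarizing the data and quantizing $M$ are the same problem, up to $O(q\log n)$ in size and $o(\lambda)$ in loss.

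*Proof.* Start from $(S,T,\mathbf 1_{\mathcal G})$. In each cell contained in $\mathcal G$, apply Lemma 5 to $M$ with $\rho=a\sqrt q$, $\beta=a^2$ and $\delta=e^{-q}$. Append the label of the resulting piece, which takes at most $e^{2q}+1$ values. This defines $S^+$ and gives the size bound. With a fixed rounding set, the choices are made among finitely many subsets, so they can be made measurably in $X$.

On a piece $\mathcal C$ satisfying (10), let $M'$ be an independent copy of $M$. Jensen's inequality, (4) and (10) give
$$\mathrm{KL}(\tilde p_{\mathcal C}\,\|\,\mu_0)\le\log\int\frac{\tilde p_{\mathcal C}^2}{\mu_0}=\log E_{\mathcal C}\exp\frac{\langle M-\bar M,M'-\bar M\rangle_F}{2\bar I^2}+o(\lambda)\le Ca^4q+o(\lambda)=o(\lambda).$$
By (9), these pieces contribute equally to $\mathcal L(S^+)$ and $\mathcal E(S^+)$, up to $o(\lambda)$. The other cells contribute a nonnegative amount to $\mathcal L(S^+)$ and at most $Ca^2qe^{-q}$ to $\mathcal E(S^+)$. Finally, $\mathcal L(S)\ge\mathcal L(S^+)$ by (1). □

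**Theorem 1** (Optimality of the MLE as a summary). *Consider the model of Section 2, under (A1) and (A2).*

*(i) The rounded MLE has size $O(q\log n)$, and*
$$\mathcal L(\hat\theta_{ML})\le\mathcal L(T)=\frac{q^2}{4n}\,\{\gamma^2+o(1)\}.$$

*(ii) Uniformly over all discrete summaries $S$,*
$$\mathcal L(S)\ge\frac{q^2}{4n}\left\{\gamma^2-C\sqrt{\frac{H(S)}{\min(n,q^2)}}-o(1)\right\}.$$

*(iii) For every $\delta>0$ there is a constant $C_\delta$ such that, for large $n$, some summary of size at most $C_\delta\min(n,q^2)$ has loss at most $\delta q^2/n$.*

The size of $T$ is of smaller order than $\min(n,q^2)$. Over the whole range between these two sizes, additional statistics recover only a vanishing fraction of what $T$ loses when $\gamma>0$. Some restriction on precision is unavoidable in (ii), since one real number can encode the entire sample. Efron (1975) observed that even the exact MLE can do so in a multinomial model.

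*Proof.* Let $\bar\xi=E(\xi^*\mid S^+,X,\theta)$. The responses are independent given $(X,\theta)$, so
$$\sum_i\mathcal I(Y_i;S^+\mid X,\theta)\le\mathcal I(Y;S^+\mid X,\theta)\le H(S^+).\tag{11}$$
Pinsker's inequality then gives $E|\bar\xi|^2\le2K^2H(S^+)$.

Put $\Sigma=E(\bar\xi\bar\xi^\top\mid X)$. By Jensen's inequality, $0\le\Sigma\le E(\xi^*\xi^{*\top}\mid X)\le K^2\mathrm{Id}$. Hence $\|\Sigma\|_F^2\le K^2\operatorname{tr}\Sigma$. Jensen's inequality, the Cauchy–Schwarz inequality and (8) now yield
$$E\|E(M^*\mid S^+,X)\|_F^2\le E(\bar\xi^\top G\bar\xi)=E\operatorname{tr}(G\Sigma)\le C\lambda\sqrt{H(S^+)/N}.\tag{12}$$
Since $E\|M^*\|_F^2=(\bar v+o(1))\lambda$ and $q\log n=o(N)$, Lemma 6 proves (ii). Statement (i) follows from (ii), Lemma 4 and (1).

For (iii), note that $M$ lies in the span of the matrices $z_iz_i^\top$. This space is determined by $X$ and has dimension at most $N$. Its ball of radius $\sqrt{(\bar v+1)\lambda}$ is covered by $e^{C_\delta N}$ balls of radius $\bar I\sqrt{\delta\lambda}$. Let $S$ record $T$ and the label of a small ball containing $M$, or a special symbol if there is none. By the $L^1$ convergence in Lemma 3, $\mathcal E(S)\le\delta\lambda/4+o(\lambda)$. Lemma 4 concludes. □

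## 5. Approximate posterior conditional on summary statistics

An *approximation based on $S$* is any probability distribution $Q$ for $\theta$ that is a function of $(S,X)$. The target of an ABC algorithm using $S$ is of this form, whatever its distance, weights, kernel, tolerance or regression adjustment. We have
$$E\,\mathrm{KL}(p_{\mathcal D}\,\|\,Q)=\mathcal L(S)+E\,\mathrm{KL}(p_S\,\|\,Q),$$
so Theorem 1(ii) applies to all such algorithms. ABC-rejection with exact matching of a discrete $S$ samples from $p_S$. For that algorithm, $H(S)$ is the expectation of minus the logarithm of the acceptance probability.

**Theorem 2** (When the full posterior can be recovered). *Consider the model of Section 2, under (A1) and (A2). If $\gamma>0$ and $H(S)=o(\min(n,q^2))$, then every approximation $Q$ based on $S$ satisfies*
$$E\|p_{\mathcal D}-Q\|_{TV}\ge1-\exp\Big(-\frac{\gamma^2q^2}{16\,n}\Big)-o(1).\tag{13}$$
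*Moreover, the following statements are equivalent.*

*(a) $E\|p_{\mathcal D}-Q\|_{TV}\to0$ for some approximations based on summaries of size $o(n)$.*

*(b) $\mathcal L(T)\to0$.*

*(c) Either $q^2/n\to0$ or $f$ is a natural exponential family.*

Here total variation takes values in $[0,1]$. When $\gamma>0$ and $q^2/n\to\infty$, every approximation built from $o(n)$ bits is thus asymptotically singular to the full posterior.

*Proof.* Draw $\mathcal D'$ as a conditionally independent copy of $\mathcal D$ given $(S^+,X)$, and let $M'$ be its matrix. Put $\bar M=E(M\mid S^+,X)$. By (12) and Lemma 3, $E\|\bar M\|_F^2=o(\lambda)$, so $\langle M,\bar M\rangle_F=o_P(\lambda)$. By (10), $\langle M,M'-\bar M\rangle_F=O_P(a^2\sqrt q)=o_P(\lambda)$. Lemma 3 then gives $\|M-M'\|_F^2=(2\bar v+o_P(1))\lambda$. Since $\gamma>0$, (5) implies
$$\int\sqrt{\tilde p_{\mathcal D}\tilde p_{\mathcal D'}}=e^{-\gamma^2\lambda/8}+o_P(1).$$

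On a regular cell $\mathcal C$ of $S^+$, the distribution $Q$ is fixed. Let $g$ be the density of its absolutely continuous part. The Cauchy–Schwarz inequality gives
$$E_{\mathcal C}\big(1-\|\tilde p_{\mathcal D}-Q\|_{TV}\big)\le\int\sqrt g\;E_{\mathcal C}\sqrt{\tilde p_{\mathcal D}}\le\Big(E_{\mathcal C}\int\sqrt{\tilde p_{\mathcal D}\tilde p_{\mathcal D'}}\Big)^{1/2}.$$
Averaging over cells and using Lemma 2 proves (13).

If (c) fails, then $\gamma>0$ and $N\ge cn$ along a subsequence, on which (13) contradicts (a). Statement (b) implies (a) by Pinsker's inequality. If $q^2/n\to0$, (b) follows from Theorem 1.

Finally, suppose that $\gamma=0$. Then $M=0$ and $r_i=\bar r_i$ almost surely. On $\mathcal G$, the function $W_{\mathcal D}$ is therefore linear, with gradient of norm at most $n^{-3}$. With $W_0=0$, inequality (6) and the integral formula for the divergence give $\mathrm{KL}(\tilde p_{\mathcal D}\,\|\,\mu_0)\le Cn^{-6}$. Using this bound instead of (3) in the proof of Lemma 4 gives (b). □

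Above the threshold $q=\sqrt n$, improving on the MLE requires a size proportional to $n$. To describe the improvement, define the conditional distortion–rate function (Shannon, 1959; Gray, 1973)
$$D(\kappa)=\inf\big\{E(\xi(Y_0,\eta_0)-\hat\xi)^2:\ \mathcal I(Y_0;\hat\xi\mid\eta_0)\le\kappa\big\}.$$
The infimum is over variables $\hat\xi\in[-K,K]$ jointly distributed with $(\eta_0,Y_0)$. The function $D$ is convex and nonincreasing, hence continuous on $(0,\infty)$, and $D(0)=\bar v$.

**Theorem 3** (Optimal trade-off between size and loss). *Consider the model of Section 2, under (A1) and (A2), and assume that $q^2/n\to\infty$. For every $\kappa>0$,*
$$\inf_{S:\ H(S)\le\kappa n}\mathcal L(S)=\frac{q^2}{4n}\left\{\frac{D(\kappa)}{\bar I^2}+o(1)\right\}.$$

The proof shows that the infimum is approached by the rounded MLE together with a lossy code for the contributions of individual observations to the observed information.

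*Proof.* If a random vector $w\in\mathbb R^n$ satisfies $E(ww^\top\mid X)\le K^2\mathrm{Id}$, then (8) gives
$$\big|E(w^\top Gw)-h^2E|w|^2\big|\le K^2\sqrt n\,E\|G-h^2\mathrm{Id}\|_F=o(nh^2)=o(\lambda).\tag{14}$$
This applies to $w=\xi^*-E(\xi^*\mid\mathcal F)$ for any $\sigma$-field $\mathcal F$ that makes $X$ measurable.

*Lower bound.* Let $\bar\xi$ be as in the proof of Theorem 1. Lemmas 3 and 6, with (14), give
$$4\bar I^2\mathcal L(S)\ge h^2\sum_iE(\xi_i^*-\bar\xi_i)^2-o(\lambda).$$
Put $\kappa_i=\mathcal I(Y_i;\bar\xi_i\mid\eta_i)$. Since $Y_i$ is independent of $(X,\theta)$ given $\eta_i$, data processing and (11) give $\sum_i\kappa_i\le H(S^+)\le(\kappa+o(1))n$.

The law $\nu_n$ of $\eta_i$ converges in total variation to the law $\nu$ of $\eta_0$. Given $(\eta_0,Y_0)$, use the conditional law of $\bar\xi_i$ given $(\eta_i,Y_i)$ with probability $\min\{1,(d\nu_n/d\nu)(\eta_0)\}$, and output $0$ otherwise. By convexity of mutual information in the channel, the information is at most $\kappa_i$. The distortion increases by $o(1)$ at most. Hence $E(\xi_i^*-\bar\xi_i)^2\ge D(\kappa_i)-o(1)$. Convexity, monotonicity and continuity of $D$ complete the lower bound.

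*Upper bound.* Fix $0<\kappa'<\kappa''<\kappa$ and $\delta>0$. For some block length $b$, there is a code with the following properties. It maps $b$ independent copies of $(\eta_0,Y_0)$ to one of at most $e^{b\kappa''}$ labels. From the label and the $b$ values of $\eta_0$, it reconstructs the values of $\xi$, within $[-K,K]$, with mean squared error at most $D(\kappa')+\delta$ per coordinate.

This is Shannon's random coding argument. Take a nearly optimal $\hat\xi$ at rate $\kappa'$, and draw the codewords independently from its conditional law given the predictors. Apply the law of large numbers to the distortion and to the information density. With probability tending to one, the source block is such that each codeword has chance at least $e^{-b(\kappa'+o(1))}$ of achieving nearly the required distortion. One of them then succeeds with probability tending to one, and the auxiliary randomness can be fixed.

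Apply this code to successive blocks of the pairs $(x_i^\top T,Y_i)$, ignoring the last incomplete block. Let $S$ consist of $T$ and the labels. Then $H(S)\le\kappa n$ for large $n$. Let $\hat\xi$ be the reconstructed vector, set to zero where it is undefined.

Suppose first that the data are generated with a fixed parameter $t$ satisfying Lemma 1(a), and that the code is applied to $(x_i^\top t,Y_i)$. The blocks are i.i.d., with expected distortion at most $D(\kappa')+\delta+o(1)$. By Hoeffding's inequality, the average distortion exceeds $D(\kappa')+2\delta$ with probability at most $e^{-c'n}$, for some $c'>0$. Since $q\log n=o(n)$, inequality (A.1) of Appendix A transfers this statement to $t=T$, with overwhelming probability.

Moreover, $\sum_i(\xi_i^*-\xi(Y_i,x_i^\top T))^2\le Cq$ with overwhelming probability, by Lemma 1. Therefore
$$E|\xi^*-E(\xi^*\mid S,X)|^2\le E|\xi^*-\hat\xi|^2\le n\{D(\kappa')+2\delta+o(1)\}.$$
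Apply (14) and Lemmas 3 and 4. Then let $\delta\downarrow0$ and $\kappa'\uparrow\kappa$. □

## 6. Examples

**Binary regression.** The logit model satisfies (A1) with $\gamma=0$. By Theorem 2, a summary of size $O(q\log n)$ recovers its posterior throughout the range (A2).

The probit model, $P(Y=1\mid\eta)=\Phi(\eta)$, also satisfies (A1). Indeed, the derivatives of order at least two of $\log\Phi(\eta)+\eta^2/2$ are the cumulants of a $\mathcal N(\eta,1)$ variable conditioned to be positive. This variable is log-concave with variance below one, so its third and fourth cumulants are bounded. The conclusion is nevertheless very different.

**Corollary 1** (Incompressibility of probit data). *In the probit version of the model of Section 2, assume (A2) and $q^2/n\to\infty$. Every sequence of summaries with $\mathcal L(S)=o(q^2/n)$, and in particular every sequence with bounded loss, satisfies $H(S)\ge(1-o(1))\,H(Y)$.*

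Such a summary is, at first order, as large as a lossless encoding of all the responses.

*Proof.* Let $\kappa_0$ be the conditional entropy of $Y_0$ given $\eta_0$. By (2), $\mathcal I(\theta;Y\mid X)=O(q\log n)$, so $H(Y)=n\kappa_0+o(n)$.

The function $\xi(1,\eta)-\xi(0,\eta)=(\log\Phi)''(\eta)-(\log\Phi)''(-\eta)$ is analytic and tends to $1$ as $\eta\to\infty$. It is therefore nonzero almost everywhere. If the distortion of $\hat\xi$ tends to zero, $Y_0$ can thus be decoded from $(\hat\xi,\eta_0)$ with vanishing error probability. Fano's inequality then forces $\mathcal I(Y_0;\hat\xi\mid\eta_0)\to\kappa_0$. Hence $D(\kappa)>0$ for all $\kappa<\kappa_0$, and Theorem 3 applies. □

**Linear regression.** For additive continuous errors, the rounding of the MLE can be removed. This gives the loss of the posterior $p(\theta\mid\hat\theta_{ML})$ considered by Soubeyrand and Haon-Lasportes (2015).

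**Corollary 2** (Posterior conditional on the exact MLE). *In the model of Section 2, assume (A1), (A2) and $f(y\mid\eta)=f_0(y-\eta)$ for a non-Gaussian Lebesgue density $f_0$. Then $\gamma>0$ and $\mathcal L(\hat\theta_{ML})\sim\gamma^2q^2/(4n)$. Moreover, $E\|p_{\mathcal D}-p_{\hat\theta_{ML}}\|_{TV}\to0$ if and only if $q^2/n\to0$.*

For logistic errors, $-\ell''$ is distributed as $2U(1-U)$ with $U$ uniform on $[0,1]$. Thus $\gamma^2=1/5$, and the loss is asymptotic to $q^2/(20n)$.

*Proof.* Since $(\log f_0)''$ is not constant, $\gamma>0$. By (1), Pinsker's inequality and Theorems 1 and 2, it is enough to prove that $\mathcal I(\theta;\hat\theta_{ML}\mid T,X)=O(n^{-3})$. The contribution of $\{T=\partial\}$ is negligible by (2).

The MLE exists and is unique almost surely. Let $\varepsilon=Y-X\theta$, and let $\hat\varepsilon$ be the residual vector. By equivariance, $\Delta=\hat\theta_{ML}-\theta$ is independent of $\theta$ given $X$. Given also $\hat\varepsilon$, its density at $w$ is proportional to $\prod_if_0(\hat\varepsilon_i+x_i^\top w)$. This density has its mode at zero, so its logarithm has gradient of norm at most $K\|X\|\,|Xw|$. The bound does not involve $\hat\varepsilon$, and thus also holds for the density of $\Delta$ given $X$.

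On the grid cube containing $\hat\theta_{ML}$, the log-density of the MLE given $(\theta,X)$ therefore oscillates by at most
$$K\|X\|\,(|X\Delta|+\|X\|)\,\sqrt q\,n^{-5}.$$
Comparing with the uniform law on the cube shows that the expectation of this quantity bounds the remaining mutual information.

Finally, $-\log f_0(s)\ge c|s|-C$ by log-concavity, and $\sum_i\log f_0(\hat\varepsilon_i)\ge\sum_i\log f_0(\varepsilon_i)$. Since $X\Delta=\varepsilon-\hat\varepsilon$, we get $E(|X\Delta|\mid X)\le Cn$. The required bound follows. □

## 7. Discussion

In the models studied here, a point estimate is the best summary over a wide range of sizes. Supplementary statistics can bring an MPLE up to the performance of the MLE. When $\gamma>0$, they cannot improve on that performance at first order until their total size is of order $\min(n,q^2)$. For $q$ of order $\sqrt n$ or more, the recommendation to approach sufficiency by adding statistics thus requires a summary whose size is proportional to the sample size.

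The results are averages under the prior predictive distribution, and they concern the joint posterior of all $q$ parameters. They do not exclude accurate recovery of a few marginals from small summaries. We have not treated non-Gaussian designs or priors, likelihoods that are not log-concave, or the regime where $q$ is proportional to $n$. The exact trade-off of Theorem 3 is established only for $q^2\gg n$. For smaller $q$, Theorem 1 gives only the order of the size at which improvement begins.

## Appendix A. Proof of Lemma 1

The bounds on $\|Z\|$ and $|z_i|$, and the bound $\big||\theta|-\tau\big|\le\tau(\log n)^{-9}$, hold with overwhelming probability by Gaussian concentration. In the first two steps we condition on such a $\theta$, and all statements hold with overwhelming probability.

*Curvature.* If $\|Z\|\le2$ and $|\alpha|\le3\tau$, at most $n/10$ indices satisfy $|x_i^\top\alpha|>19\tau$. The law of $Y_i$ is close in total variation to that of $Y_0$, and $\ell''<0$. Hence, for some $c>0$, at least $0.8n$ indices satisfy $\min_{|\eta|\le19\tau}\{-\ell_i''(\eta)\}\ge c$.

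For a fixed unit vector $w$, at least $n/2$ indices satisfy $|x_i^\top w|\ge1/2$, except with probability $e^{-cn}$. Take a union bound over a $1/40$-net of the sphere and use $\|Z\|\le2$. For every unit $w$, at least $0.46n$ indices then satisfy $|x_i^\top w|\ge1/4$.

Intersecting the three index sets shows that the Hessian of the log-likelihood is at most $-cn\,\mathrm{Id}$ on $\{|\alpha|\le3\tau\}$. This remains true after deleting any one observation.

*Fitted values.* The variables $\ell_i'(\eta_i)x_i^\top w$ are independent, centered and sub-exponential. Bernstein's inequality and a net bound the norm of the score at $\theta$ by $C\sqrt{nq}$, with or without any one observation. By concavity, the MLE and the leave-one-out estimates $\hat\theta_{(i)}$ exist, are unique, and lie within $C\sqrt h$ of $\theta$.

We now use the leave-one-out device, as in El Karoui et al. (2013). Since $x_i$ is independent of $\hat\theta_{(i)}$, we have $|x_i^\top(\hat\theta_{(i)}-\theta)|\le C\sqrt h\log n$ for all $i$. The score is sub-Gaussian and Lipschitz in $\eta$, so $|\ell_i'(x_i^\top\hat\theta_{(i)})|\le C\log n$. The curvature bound then gives $|\hat\theta_{ML}-\hat\theta_{(i)}|\le C|x_i|(\log n)/n$. Hence
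$$\max_i|x_i^\top(T-\theta)|\le C\sqrt h\log n\le a/2,\qquad |T-\theta|\le C\sqrt h.$$
This proves (a). It also shows that the event in (b) has negligible joint probability, say $\delta_n^2$. By Markov's inequality, its posterior probability exceeds $\delta_n$ with probability at most $\delta_n$. This proves (b).

*Transfer from a fixed parameter to $T$.* When $\|Z\|\le2$ and $T\ne\partial$, the Hessian of the log-likelihood has norm at most $4Kn$, and $|T-\hat\theta_{ML}|\le\sqrt q\,n^{-5}$. It follows that $|\nabla R(0)|\le n^{-3}$, and that the maximal likelihood is at most $e$ times the likelihood at $T$. The marginal likelihood is at most the maximal likelihood. Let $P_t$ be the law of $\mathcal D$ under the parameter $t$. For any events $\mathcal A_t$, we obtain
$$P\big(T\ne\partial,\ \|Z\|\le2,\ \mathcal D\in\mathcal A_T\big)\le e\sum_tP_t\big(\mathcal A_t\cap\{\|Z\|\le2\}\big).\tag{A.1}$$
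The sum has at most $e^{Cq\log n}$ terms.

Under $P_t$, the quadratic forms of the two matrices in (c) at a fixed unit vector are averages of i.i.d. centered sub-exponential variables. Bernstein's inequality and a $1/4$-net show that (c) fails with probability at most $4\cdot9^qe^{-cna^2}$. Since $na^2=q(\log n)^4$, (A.1) proves (c).

For (d), condition on $X$ with $\|Z\|\le2$, and fix $u$ and a unit vector $w$. Under $P_t$, the variable $w^\top\{\nabla R(u)-\nabla R(0)\}$ is a sum of independent centered terms bounded by $Ca^2|z_i^\top w|$. By Hoeffding's inequality, it exceeds $La^2\sqrt{q\log n}$ with probability at most $e^{-cL^2q\log n}$.

Take a $1/2$-net for $w$ and an $n^{-1}$-net of $\{|u|\le n\}$. There are at most $e^{Cq\log n}$ pairs, and $\|\nabla^2R\|\le Ca$ extends the bound to the whole ball. Choosing the constant $L$ large enough and applying (A.1) proves (d). □
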